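# SUBADDITIVE CERTIFICATES OF OPTIMALITY ARE NEARLY AS SMALL AS ANY LINEAR FORMULATION: INTEGER PROGRAMS OF BOUNDED CARDINALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping finitely many of the inequalities $F(u+v)\le F(u)+F(v)$ turns the subadditive dual of $\min\{cx: Ax=b,\ x\in\mathbb Z^n_+\}$ into a linear program. Fix $L$ and $\varepsilon>0$, and suppose that every feasible solution has $\sum_j x_j\le L$. We prove that any extended formulation with $r$ inequalities can be replaced by a subadditive dual that has $O(r^{1+\varepsilon})$ subadditivity constraints and is exact for every cost vector. The given formulation may even have a sufficiently small constant relative error. The result holds for every such instance, whatever the number of rows and the size of the entries. For bounded entries the bound is $O(r\log r)$. For fixed $L$, a dual of this size can be found in polynomial time. The proof uses a theorem of Herwig and Lascar on free groups.

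*Key words and phrases.* Subadditive duality, certificate of optimality, sensitivity analysis, extended formulation, dynamic programming.

## 1. Introduction

A claim that a solution of an integer program is optimal is of little use to a third party unless it can be checked at a reasonable cost. In linear programming a dual vector does this job. The corresponding object in integer programming is a subadditive function [4, 18]. Strong duality holds, but the dual has a constraint for every pair of right hand sides, and one would like something much smaller.

Klabjan [9] introduced generator functions, which are subadditive by construction and are evaluated by solving an integer program on a subset of the columns. Moazzez and Cheung [12] extended them to mixed integer programs and proposed them as certificates of optimality. On their knapsack instances a small fraction of the columns was often enough. Their study raises a basic question: how small can a certificate be for a given instance, and is anything lost by insisting on subadditive functions?

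The question has a precise form when the certificates must also support sensitivity analysis (see [18], and [3] for recent work). We ask for one linear system, depending only on $A$ and $b$, whose solutions certify the optimal value for every cost vector. By linear programming duality, such a system is an extended formulation of the integer hull. One way to obtain it is to store a function as a table and keep only some of the subadditivity constraints. A general formulation is far less restricted, since it may have arbitrary auxiliary variables and arbitrary real coefficients.

We show that this freedom saves almost nothing for pure integer programs in equality form whose solutions use at most $L$ columns, counted with multiplicity. For fixed $L$, every formulation of size $r$ can be replaced by $O(r^{1+\varepsilon})$ subadditivity constraints (Theorem 5.2 and Corollary 5.3). The class includes equality knapsack problems with weights above $b/(L+1)$, set partitioning problems whose partitions have at most $L$ parts, and all programs in equality form that have a row $\sum_jx_j=L$. For any other program in equality form with finitely many solutions, the theorem applies to the vertices that use at most $L$ columns. The constant must grow at least exponentially with $L$ (Example 5.5).

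That dynamic programs give extended formulations is due to Martin, Rardin and Campbell [11], and our result is a converse. Known lower bounds concern particular families, such as specially constructed knapsack polytopes [14, 15]. The closest results are those that prove a standard construction optimal. Aboulker et al. [1] do this for the treewidth formulation of correlation polytopes in proper minor-closed classes, up to a polynomial. Chan et al. [2] and Kothari et al. [10] do it for the Sherali–Adams hierarchy, in a model where one relaxation serves all instances of a constraint satisfaction problem, again with a polynomial loss. To our knowledge, no nearly linear converse was known that applies to each instance separately.

Several ideas in the proof come from earlier work. We use Yannakakis' factorization [19] and test it against a signed function, as in [2, 16]. The decomposition in Section 4 is in the spirit of [6]. Lemma 3.5 is an additive and probabilistic analogue of the tree projection theorem for databases [5], and finite covers that imitate trees play a similar role in logic [13]. The passage to a finite field adapts Ruzsa's modelling argument [17].

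Section 2 contains the definitions. In Section 3 we construct test functions, and in Section 4 we prove their main property. Section 5 contains the main theorem and its consequences for certificates and sensitivity analysis.

## 2. Preliminaries

Let $A\in\mathbb Z^{m\times n}$ have distinct columns $a_1,\dots,a_n$, and let $b\in\mathbb Z^m$ be nonzero. Consider

$$z(c)=\min\{cx: x\in X\},\qquad X=\{x\in\mathbb Z^n_+: Ax=b\}. \tag{IP}$$

We assume throughout that $X$ is finite and nonempty, and we put $P=\operatorname{conv}(X)$. By Gordan's theorem there is a row vector $\lambda$ with $\lambda A>0$. The *cardinality* of $x$ is $\sum_j x_j$. We write $[k]=\{1,\dots,k\}$.

For a finite set $R$ of pairs of vectors in $\mathbb Z^m$, the restricted subadditive dual is

$$\begin{array}{lll}\max & F(b)\\ \text{s.t.} & F(a_j)\le c_j & j\in[n]\\ & F(u+v)\le F(u)+F(v) & (u,v)\in R.\end{array} \tag{SD$_R$}$$

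Its variables are the finitely many values of $F$ that appear.

**Definition 2.1.** The set $R$ is *exact* if (SD$_R$) has optimal value $z(c)$ for every $c\in\mathbb R^n$. It *builds* $x\in\mathbb Z^n_+$ if $x$ is a unit vector, or if $x=x'+x''$, where $R$ builds $x'$ and $x''$ and $(Ax',Ax'')\in R$.

When $R$ is exact, $x^*\in X$ is optimal if and only if (SD$_R$) has a feasible $F$ with $F(b)=cx^*$. This certificate is checked by testing $n+|R|$ inequalities.

**Theorem 2.2.** *The optimal value of* (SD$_R$) *is the least cost of a point of $X$ that $R$ builds, or $+\infty$ if there is none. Hence $R$ is exact if and only if it builds every vertex of $P$.*

*Proof.* If $F$ is feasible and $R$ builds $x$, then $F(Ax)\le cx$ by induction.

For the other direction we may assume $c>0$. Indeed, adding a multiple of $\lambda A$ to $c$, and the same multiple of $\lambda u$ to $F(u)$, shifts both values equally. For $t>0$, let $F_t(u)$ be the minimum of $t$ and the costs of all built vectors $x$ with $Ax=u$. This function is nonnegative and feasible. Now let $t\to\infty$. □

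A *formulation of size $r$*, where $r\ge2$, is a polyhedron $Q\subseteq\mathbb R^n$ that is a linear image of a polyhedron defined by at most $r$ inequalities and any number of equations. The least size of $P$ is its *extension complexity* $\operatorname{xc}(P)$. For $0\le\delta<1$, we call $Q$ a *$\delta$-formulation* of (IP) if $X\subseteq Q$ and

$$cx\ge(1-\delta)z(c)\qquad\text{for all }x\in Q\text{ and all }c>0.$$

In particular, $P$ is a $\delta$-formulation for every $\delta$.

**Lemma 2.3.** *If $R$ is exact and the points of $X$ use $n_0$ columns in total, then $\operatorname{xc}(P)\le\max\{2,\,n_0+|R|\}$.*

*Proof.* The linear programming dual of (SD$_R$) has a nonnegative variable $x_j$ for each column and one for each pair. Its other constraints are equations that do not involve $c$, and its objective is $cx$. Its value is $z(c)$ for all $c$, so its feasible region projects onto $P$. For an unused column, replace $x_j\ge0$ by $x_j=0$. □

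**Lemma 2.4.** (cf. [19]) *Let $Q$ be a $\delta$-formulation of size $r$. There are functions $\phi_0,\dots,\phi_r:X\to\mathbb R_+$ such that every affine function that is nonnegative on $Q$ agrees on $X$ with a nonnegative combination of them. Moreover, the solutions of cardinality at most $L$ use at most $L(r+1)$ columns in total.*

*Proof.* Choose a preimage of each $x\in X$. Let $\phi_1(x),\dots,\phi_r(x)$ be its slacks and let $\phi_0=1$. The first claim is Farkas' lemma.

It applies to $cx$ for every $c>0$, so $X$ spans a space of dimension at most $r+1$. The solutions of cardinality at most $L$ are therefore spanned by at most $r+1$ of them, which gives the second claim. □

## 3. Test Functions

In this section and the next, $p$ is a prime, $\ell\ge2$, and all vector spaces are finite and over $\mathbb F_p$. We fix a space $M$ spanned by vectors $\sigma_1,\dots,\sigma_\ell$ whose sum is zero, and we write $\sigma_J=\sum_{j\in J}\sigma_j$. A linear map $Y:M\to\Gamma$ represents $\ell$ columns $Y\sigma_j$ that add up to zero. Its restriction to a subspace $\Lambda\subseteq M$ records some linear combinations of these columns.

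**Definition 3.1.** Let $\mathcal C$ be a family of subspaces of $M$. It *builds* $J\subseteq[\ell]$ if $|J|=1$, or if $J$ is the disjoint union of built sets $J'$ and $J''$ such that $\sigma_{J'}$ and $\sigma_{J''}$ lie in a common member of $\mathcal C$. The family is *deficient* if every $\sigma_j$ lies in a member of $\mathcal C$ and $\mathcal C$ does not build $[\ell]$.

**Definition 3.2.** A list $S=(S_1,\dots,S_\ell)$ of subsets of a space $\Gamma$ is *admissible* if $0\notin S_1+\dots+S_\ell$ and $S_i=S_j$ whenever $\sigma_i=\sigma_j$. For $Y\in\operatorname{Hom}(M,\Gamma)$ we then put

$$f_S(Y)=|\{j: Y\sigma_j\notin S_j\}|-1\in\{0,\dots,\ell-1\}.$$

The function $f_S$ will be the slack of a valid inequality. Our aim is a signed function that has negative correlation with $f_S$ but looks positive to every member of a deficient family.

Let $\Lambda\subseteq M$ and $K\subseteq\Gamma$ be subspaces. Two maps in $\operatorname{Hom}(M,\Gamma)$ lie in the same *$(\Lambda,K)$-cell* if their difference vanishes on $\Lambda$ and takes values in $K$. A *$\Lambda$-cell* is a $(\Lambda,\Gamma)$-cell.

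The characters of $\operatorname{Hom}(M,\Gamma)$ are

$$\omega_\zeta(Y)=\exp(2\pi i\operatorname{tr}(\zeta Y)/p),\qquad \zeta\in\operatorname{Hom}(\Gamma,M).$$

For a rank one map $Y=y(\cdot)g$, with $y\in M^*$ and $g\in\Gamma$, we have

$$\operatorname{tr}(\zeta Y)=y(\zeta g). \tag{3.1}$$

Thus $\omega_\zeta$ is constant on every $(\Lambda,K)$-cell if $\zeta K\subseteq\Lambda$, and otherwise it averages to zero on every such cell. For a function $\chi$ on $\operatorname{Hom}(M,\Gamma)$, we write $\mathbb E\chi$ for its uniform average and $\|\chi\|_*$ for the sum of the absolute values of its Fourier coefficients.

We need the following result on free groups.

**Theorem 3.3.** (Herwig and Lascar [7, Theorem 3.3]) *Let $H_1,\dots,H_k$ be finitely generated subgroups of a finitely generated free group $\Pi$. Consider a finite system of equations of the form $xH_i=ywH_i$, where $x,y$ are unknowns and $w\in\Pi$. If the system has no solution in $\Pi$, then there are subgroups $H_i'\supseteq H_i$ of finite index such that it still has no solution when each $H_i$ is replaced by $H_i'$.*

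Let $G$ be a finite connected simple graph. A *cover* of $G$ is a graph whose vertices and edges have vertices and edges of $G$ as *types*. For each edge $e=st$ of $G$, the edges of type $e$ must form a perfect matching between the vertices of types $s$ and $t$. We write $v\sim_e v'$ if some path from $v$ to $v'$ has no edge of type $e$.

**Lemma 3.4.** *The graph $G$ has a finite connected cover with the following property. For any of its vertices $v_1,\dots,v_\ell$, there are vertices $v'_1,\dots,v'_\ell$ of the same types, in a cover that is a tree, such that $v_i\sim_e v_j$ implies $v_i'\sim_e v_j'$ for all $i,j,e$.*

*Proof.* Orient the edges of $G$ and let $\Pi$ be the free group on them. Every walk in $G$ spells an element of $\Pi$. For a normal subgroup $N$, let $G_N$ be the cover on $(\Pi/N)\times V(G)$ that joins $(g,s)$ to $(ge,t)$ for each edge $e$ from $s$ to $t$. The cover $G_{\{1\}}$ is a forest, because a cycle would spell a nonempty reduced word equal to $1$.

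Let $E$ be a set of edges of $G$. The closed walks at $s$ that use only $E$ spell a finitely generated subgroup $H$. If $E$ contains a walk from $t$ to $s$, fix one and let $w$ be its word. Then $(g,s)$ and $(g',t)$ are joined in $G_N$ by edges with types in $E$ if and only if

$$gHN=g'wHN.$$

So the connections among $\ell$ vertices of $G_N$, for all sets $E$, are expressed by one of finitely many systems as in Theorem 3.3.

Apply that theorem to each of these systems that has no solution for $N=\{1\}$. Let $N$ be a normal subgroup of finite index contained in all the resulting subgroups $H'$. Since $HN\subseteq H'$, every system realized in $G_N$ is also realized in $G_{\{1\}}$.

Take a component of $G_N$. The equations for the full edge set ensure that $v_1',\dots,v_\ell'$ lie in a single tree. □

**Lemma 3.5.** *Let $\mathcal C$ be deficient. There are a space $\Gamma$, an admissible list $S$, and a real function $\chi$ on $\operatorname{Hom}(M,\Gamma)$ such that $\mathbb E[\chi f_S]=-1$ and $\chi$ has nonnegative average on every $\Lambda$-cell with $\Lambda\in\mathcal C$.*

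*Proof.* Let $G$ be the complete graph on $\mathcal C$, and take the finite cover of Lemma 3.4. Write $\Lambda_v$ for the type of a vertex $v$, and $\Lambda_e$ for the intersection of the two ends of an edge $e$ of $G$.

Let $\Gamma$ be the following quotient of $\bigoplus_v\Lambda_v$. For each edge $vv'$ of type $e$ and each $\xi\in\Lambda_e$, identify the copies of $\xi$ at $v$ and at $v'$. Let $Y_v:\Lambda_v\to\Gamma$ be the natural map, and put

$$S_j=\{Y_v\sigma_j:\ \sigma_j\in\Lambda_v\}.$$

We first show that $S$ is admissible. Clearly $S_j$ depends only on the vector $\sigma_j$. Suppose that $\sum_jY_{v_j}\sigma_j=0$.

Fix $e$ and a class $B$ of $\sim_e$. Map $\bigoplus_v\Lambda_v$ to $M/\Lambda_e$ by adding the components at the vertices of $B$. This respects the identifications. An edge of another type has both ends or neither end in $B$, and an edge of type $e$ identifies only vectors of $\Lambda_e$. The map is therefore defined on $\Gamma$, and we obtain

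$$\sum_{j:\,v_j\in B}\sigma_j\in\Lambda_e. \tag{3.2}$$

Let $v_1',\dots,v_\ell'$ be given by Lemma 3.4. Take the smallest subtree containing them and root it at $v'_1$. For a vertex $v$ of this subtree, let $J_v$ be the set of $j$ such that $v_j'$ is $v$ or a descendant of $v$.

If a child $u$ is joined to $v$ by an edge of type $e$, then $i\in J_u$ and $v_i\sim_ev_j$ imply $j\in J_u$. Hence $\sigma_{J_u}\in\Lambda_e\subseteq\Lambda_v$ by (3.2). Also $\sigma_j\in\Lambda_v$ whenever $v_j'=v$. By induction from the leaves, $J_v$ is a disjoint union of built sets whose sums lie in $\Lambda_v$. Merging them one at a time builds $J_v$. At the root this builds $[\ell]$, a contradiction.

Next we define $\chi$. For $\Lambda\in\mathcal C$, choose a vertex $v$ of type $\Lambda$ uniformly, and extend $Y_v$ to $M$ uniformly at random. Let $\nu_\Lambda$ be the density of this random map with respect to the uniform distribution. Its Fourier coefficient at $\zeta$ vanishes unless $\zeta\Gamma\subseteq\Lambda$.

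Because of the perfect matchings, the restriction to $\Lambda\cap\Lambda'$ has the same distribution under $\nu_\Lambda$ and $\nu_{\Lambda'}$. So their coefficients agree when $\zeta\Gamma\subseteq\Lambda\cap\Lambda'$. Let $\chi$ have the coefficient of $\nu_\Lambda$ whenever $\zeta\Gamma\subseteq\Lambda\in\mathcal C$, and coefficient zero at every other $\zeta$.

Then $\chi$ is real, $\mathbb E\chi=1$, and averaging $\chi$ over $\Lambda$-cells gives $\nu_\Lambda\ge0$. For each $j$, choose $\Lambda\in\mathcal C$ containing $\sigma_j$. The indicator of $Y\sigma_j\notin S_j$ is constant on $\Lambda$-cells and vanishes on the support of $\nu_\Lambda$, so it is orthogonal to $\chi$. Thus $\mathbb E[\chi f_S]=-1$. □

We will need positivity on smaller cells as well. We obtain it by encoding $\Gamma$ with a random code.

**Theorem 3.6.** *Let $\mathcal C$ be deficient and let $h=\ell2^\ell$. There are a space $\Gamma$, an admissible list $S$, and a real function $\chi$ on $\operatorname{Hom}(M,\Gamma)$ with the following properties:*

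1. *$\mathbb E[\chi f_S]=-1$.*
2. *$\chi$ has positive average on every $(\Lambda,K)$-cell with $\Lambda\in\mathcal C$ and $\operatorname{codim}K\le h$.*

*Proof.* Take $\Gamma_0,S^0,\chi_0$ from Lemma 3.5 and put $\chi_1=\chi_0+1/\ell$. Then $\mathbb E[\chi_1f_{S^0}]\le-1/\ell$, and $\chi_1$ has average at least $1/\ell$ on every $\Lambda$-cell with $\Lambda\in\mathcal C$.

Fix $\rho\in(0,1)$ with $(3p/\rho)^\rho<\exp(1/16)$. Let $d$ be large, and let $\Gamma$ be a space with $\exp(d/16)/p<|\Gamma|\le\exp(d/16)$. There are $g_1,\dots,g_d\in\Gamma$ and $\gamma_1,\dots,\gamma_d\in\Gamma_0$ such that:

(a) any $\rho d$ or fewer of the $g_t$ are linearly independent;

(b) if $\theta\in\Gamma^*$ and $0\ne\theta_0\in\Gamma_0^*$, then $\theta(g_t)+\theta_0(\gamma_t)\ne0$ for at least $d/4$ indices $t$.

Indeed, choose all these vectors independently and uniformly. A union bound over sparse relations shows that (a) fails with probability at most $(3p/\rho)^{\rho d}/|\Gamma|$. By Hoeffding's inequality, (b) fails with probability at most $|\Gamma||\Gamma_0|\exp(-d/8)$. Both bounds tend to zero.

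Put $\beta=\rho/(2\ell)$ and

$$S_j=\Big\{\sum_tx_tg_t:\ x\in\mathbb F_p^d,\ \ |\operatorname{supp}x|\le2\beta d,\ \ \sum_tx_t\gamma_t\in S^0_j\Big\}.$$

If elements of $S_1,\dots,S_\ell$ add up to zero, then their coefficient vectors do too, by (a). This would give $0\in S_1^0+\dots+S_\ell^0$. So $S$ is admissible.

Let $y_1,\dots,y_d\in M^*$ be independent, each uniform with probability $\beta$ and zero otherwise. Each value has probability at least $\beta'=\beta/|M|$. Define

$$Y=\sum_ty_t(\cdot)g_t,\qquad Y_0=\sum_ty_t(\cdot)\gamma_t,\qquad \chi(Z)=|\operatorname{Hom}(M,\Gamma)|\ \mathbb E\big[\chi_1(Y_0)\mathbf 1_{Y=Z}\big].$$

Fix any subspace $\Lambda\subseteq M$, and let $\mathbb E'$ denote expectation given the restrictions of all $y_t$ to $\Lambda$. Under this conditioning the $y_t$ remain independent. Each takes every value in a coset of $\Lambda^\perp$ with probability at least $\beta'$. We claim that, for all $\zeta$,

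$$\big|\mathbb E'[\omega_{\zeta_0}(Y_0)\,\omega_\zeta(Y)]\big|\le(1-\beta')^{d/4}\qquad\text{if }\zeta_0\Gamma_0\not\subseteq\Lambda. \tag{3.3}$$

By (3.1), the exponent is a multiple of $\sum_ty_t(\zeta_0\gamma_t+\zeta g_t)$, so the expectation factors over $t$. Choose $y\in\Lambda^\perp$ with $y\circ\zeta_0\ne0$, and apply (b) to $y\circ\zeta$ and $y\circ\zeta_0$. It gives $\zeta_0\gamma_t+\zeta g_t\notin\Lambda$ for at least $d/4$ indices. Each corresponding factor has modulus at most $1-\beta'$, which proves (3.3).

Taking $\Lambda=0$ and $\zeta=0$ in (3.3) shows that $Y_0$ tends to the uniform distribution as $d\to\infty$. With probability tending to one, at most $2\beta d$ of the $y_t$ are nonzero, and then $f_S(Y)=f_{S^0}(Y_0)$ by (a). Hence

$$\mathbb E[\chi f_S]=\mathbb E[\chi_1(Y_0)f_S(Y)]\le-1/\ell+o(1).$$

Now let $B$ be a $(\Lambda,K)$-cell with $\Lambda\in\mathcal C$ and $\operatorname{codim}K\le h$, and condition as above. Suppose the event $Y\in B$ is still possible. It then prescribes the value of $Y$ modulo $K$, which is a consistent system of at most $h\ell$ affine equations in the $y_t$. Some set of at most $h\ell$ of the $y_t$ can be adjusted within their cosets to solve it, whatever the other values are. So the event has conditional probability at least $(\beta')^{h\ell}$.

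Write $\chi_1$ as its average over $\Lambda$-cells plus a combination of characters with $\zeta_0\Gamma_0\not\subseteq\Lambda$. Since $\|\mathbf 1_B\|_*=1$, (3.3) gives

$$\mathbb E'[\chi_1(Y_0)\mathbf 1_{Y\in B}]\ \ge\ (\beta')^{h\ell}/\ell-\|\chi_1\|_*(1-\beta')^{d/4}.$$

This is positive for large $d$, uniformly in $B$. If the event is impossible, the conditional expectation is zero. Thus $\chi$ has nonnegative average on $B$.

Fix a large $d$. Add a positive constant to $\chi$ that keeps $\mathbb E[\chi f_S]$ negative, and rescale. □

We call $\chi$ a *test function* for $\mathcal C$. For given $p$ and $\ell$ there are finitely many choices of $M$, $(\sigma_j)$ and $\mathcal C$ up to isomorphism. We fix one test function for each.

## 4. Properties of Test Functions

We show that a test function cannot be very negative on the image of a fixed set under a random linear map. Implied constants in this section depend only on $p$ and $\ell$. In particular, they do not depend on the space $V$ below.

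For a nonempty set $W\subseteq\operatorname{Hom}(M,V)$ with an associated subspace $\Lambda_W\subseteq M$, put

$$\operatorname{col}(W)=\max_{\xi\notin\Lambda_W}\Pr[Z\xi=Z'\xi],$$

where $Z$ and $Z'$ are independent and uniform in $W$. Put $\operatorname{col}(W)=0$ if $\Lambda_W=M$.

**Lemma 4.1.** *Let $T\subseteq\operatorname{Hom}(M,V)$ and let $s$ be a positive integer. Then $T$ has a partition into $O(s^{2^\ell})$ pieces $W$, each contained in a $\Lambda_W$-cell for some subspace $\Lambda_W$, such that $\sum_W\operatorname{col}(W)\le\ell/s$.*

*Proof.* We work in stages, starting with $T$ at stage $0$. At stage $t$ there are at most $N_t=(s|M|)^{2^t-1}$ unfinished sets, each lying in a cell of a $t$-dimensional subspace.

Consider one of them, with subspace $\Lambda\ne M$. Call a subset *spread* if $Z\mapsto Z\xi$ is injective on it for every $\xi\notin\Lambda$. Remove disjoint spread subsets of size $sN_t$ for as long as possible. Their union, if nonempty, becomes a piece $W$ with $\Lambda_W=\Lambda$. A value of $Z\xi$ occurs at most once in each removed subset, so $\operatorname{col}(W)\le1/(sN_t)$.

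A maximal spread subset of the remainder has fewer than $sN_t$ elements. Every element of the remainder agrees with one of them at some $\xi\notin\Lambda$. So the remainder splits into at most $|M|sN_t$ sets, each lying in a cell of a subspace of dimension $t+1$. This gives at most $s|M|N_t^2=N_{t+1}$ unfinished sets.

At stage $\dim M<\ell$, all unfinished sets become pieces with $\Lambda_W=M$. Each stage contributes at most $N_t$ pieces, and at most $1/s$ to the sum. □

**Theorem 4.2.** *Let $\chi$ be the test function of a deficient family $\mathcal C$, defined on $\operatorname{Hom}(M,\Gamma)$. Suppose that $T\subseteq\operatorname{Hom}(M,V)$ has at most $w$ elements in every $\Lambda$-cell with $\Lambda\notin\mathcal C$. Let $\alpha\in\operatorname{Hom}(M,\Gamma)$, and let $\Theta\in\operatorname{Hom}(V,\Gamma)$ be uniformly random. Then*

$$\mathbb E\max\Big\{0,\ -\sum_{Z\in T}\chi(\Theta Z+\alpha)\Big\}\le C_1w,$$

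*where $C_1$ depends only on $p$ and $\ell$.*

*Proof.* Let $\eta>0$ be the least of the cell averages in Theorem 3.6, and put $\tau=\eta/\|\chi\|_*$. Fix a positive integer $s$.

For a subspace $K\subseteq\Gamma$, split $T$ according to the value of $\Theta Z$ modulo $K$. There are $O(1)$ parts. Apply Lemma 4.1 to each part, using a fixed rule. The resulting partition $\mathcal P_K$ depends only on $\Theta$ modulo $K$. It has $O(s^{2^\ell})$ pieces and satisfies $\sum_W\operatorname{col}(W)=O(1/s)$. The map $Z\mapsto\Theta Z+\alpha$ sends each piece $W$ into a single $(\Lambda_W,K)$-cell.

Let $\mathcal B(K,\zeta)$ be the event that some $W\in\mathcal P_K$ satisfies

$$\zeta K\not\subseteq\Lambda_W\qquad\text{and}\qquad\Big|\frac1{|W|}\sum_{Z\in W}\omega_\zeta(\Theta Z)\Big|\ge\tau. \tag{4.1}$$

This event is determined by $\Theta$ modulo $K\cap\ker\zeta$.

We claim that its probability, given $\Theta$ modulo $K$, is $O(1/s)$. For a piece with $\zeta K\not\subseteq\Lambda_W$, choose $g\in K$ with $\xi=\zeta g\notin\Lambda_W$. Adding $\theta(\cdot)g$ to $\Theta$, for an independent uniform $\theta\in V^*$, preserves the conditional distribution. By (3.1), it adds $\theta(Z\xi-Z'\xi)$ to $\operatorname{tr}(\zeta\Theta(Z-Z'))$. So $\omega_\zeta(\Theta(Z-Z'))$ has conditional mean zero unless $Z\xi=Z'\xi$. The average in (4.1) therefore has conditional second moment at most $\operatorname{col}(W)$. Markov's inequality and a sum over the pieces prove the claim.

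Start with $K_0=\Gamma$. As long as some event $\mathcal B(K_{i-1},\zeta_i)$ occurs, put $K_i=K_{i-1}\cap\ker\zeta_i$. For a fixed sequence $\zeta_1,\zeta_2,\dots$, the first $i-1$ events are determined by $\Theta$ modulo $K_{i-1}$. By the claim and a union bound over the $O(1)$ sequences, the process makes $2^\ell+1$ steps with probability $O(s^{-2^\ell-1})$.

Otherwise it stops at a subspace $K$ of codimension at most $\ell2^\ell=h$ for which no event $\mathcal B(K,\zeta)$ occurs. Let $W\in\mathcal P_K$ have $\Lambda_W\in\mathcal C$, and expand $\chi$ in characters. Those with $\zeta K\subseteq\Lambda_W$ contribute the cell average, which is at least $\eta$, to the average of $\chi(\Theta Z+\alpha)$ over $W$. The others contribute at most $\tau\|\chi\|_*=\eta$ in absolute value. So the sum over $W$ is nonnegative.

Every other piece has at most $w$ elements. Hence there is a constant $C'$ such that, for all $s$,

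$$\Pr\Big[\sum_{Z\in T}\chi(\Theta Z+\alpha)<-C's^{2^\ell}w\Big]=O(s^{-2^\ell-1}).$$

Summing this tail bound gives the theorem, since $\sum_s s^{2^\ell-1}s^{-2^\ell-1}$ converges. □

## 5. Certificates of Optimality and Sensitivity Analysis

We return to (IP). The next lemma moves a large share of any set of vertices of small cardinality into a finite field.

**Lemma 5.1.** *For every $L$ and $\varepsilon>0$ there are a prime $p$ and constants $L^*,\rho_0>0$ with the following property. Let $\mathcal V$ be a nonempty set of vertices of $P$, each of cardinality at most $L$, using $N$ columns in total. Then there are*

- *disjoint sets of columns $A_1,\dots,A_k$,*
- *positive vectors $\mu,q\in\mathbb Z^k$ with $q\mu\le L^*$,*
- *a map $\psi$ from $\bigcup_iA_i$ to a finite $\mathbb F_p$-space $V$, and*
- *a subset $\mathcal V'\subseteq\mathcal V$ with $|\mathcal V'|\ge\rho_0N^{-\varepsilon}|\mathcal V|$,*

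*such that:*

1. *Each vertex in $\mathcal V'$ uses one column from each $A_i$, with multiplicity $\mu_i$, and no other column.*
2. *If $x\in X$ uses only columns of $\bigcup_iA_i$, and $y_i$ is its total multiplicity on $A_i$, then $y=\mu$ or $qy\ge q\mu+1$.*
3. *If $t\le L$ and the columns $u_j,u_j'$ lie in a common set $A_i$ for each $j\in[t]$, then*
$$\sum_j(u_j-u_j')=0\iff\sum_j\big(\psi(u_j)-\psi(u_j')\big)=0.$$

*If the entries of $A$ are at most $\Delta$ in absolute value, the same holds with $\varepsilon=0$, and with $p,L^*,\rho_0$ depending only on $L$ and $\Delta$.*

*Proof.* See Appendix A. □

**Theorem 5.2.** (Main Theorem) *For every $L$ and $\varepsilon>0$ there are $C,\delta>0$ with the following property. If* (IP) *has a $\delta$-formulation of size $r$, then some set $R$ with*

$$|R|\le C\,r^{1+\varepsilon}$$

*builds every vertex of $P$ of cardinality at most $L$. If the entries of $A$ are at most $\Delta$ in absolute value, the same holds with $|R|\le Cr\log r$, where $C$ and $\delta$ depend only on $L$ and $\Delta$.*

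*Proof.* We add pairs to $R$ in rounds. Let $\mathcal V\ne\emptyset$ be the set of vertices of cardinality at most $L$ that are not yet built. Each has cardinality at least $2$. By Lemma 2.4, they use at most $L(r+1)$ columns in total. Apply Lemma 5.1 with $\varepsilon/2$, or with $0$ in the case of bounded entries.

We will show that $O(r)$ further pairs build at least half of $\mathcal V'$. This suffices. There are at most $(L(r+1)+1)^L$ vertices to build, so the process ends after $O(r^{\varepsilon/2}\log r)$ rounds, or after $O(\log r)$ rounds for bounded entries.

*The pairs.* Put $\ell=\sum_i\mu_i$, and let $\iota:[\ell]\to[k]$ take each value $i$ exactly $\mu_i$ times. For $x\in\mathcal V'$, let $u_j(x)$ be its column in $A_{\iota(j)}$, and put $u_J(x)=\sum_{j\in J}u_j(x)$.

Let $M$ be the quotient of $\mathbb F_p^k$ by the span of $\mu$, and let $\sigma_j$ be the image of the unit vector with index $\iota(j)$. Then $\sum_j\sigma_j=0$. Fix $x^0\in\mathcal V'$. By property 3, each $x\in\mathcal V'$ defines a map $Z_x\in\operatorname{Hom}(M,V)$ through

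$$Z_x\sigma_j=\psi(u_j(x))-\psi(u_j(x^0)),$$

and for all $J\subseteq[\ell]$,

$$Z_x\sigma_J=Z_{x'}\sigma_J\iff u_J(x)=u_J(x'). \tag{5.1}$$

In particular, $x\mapsto Z_x$ is injective.

Let $\kappa$ be a constant to be chosen, and put $w=|\mathcal V'|/(\kappa r)$. Let $\mathcal C(x)$ consist of the spans $\langle\sigma_j\rangle$ and of all subspaces $\Lambda$ for which the $\Lambda$-cell of $Z_x$ contains more than $w$ of the maps $Z_{x'}$, $x'\in\mathcal V'$. Add to $R$ every pair

$$(u_I(x),u_J(x)),$$

where $x\in\mathcal V'$, the sets $I,J$ are disjoint and nonempty, and $\sigma_I,\sigma_J$ lie in a common $\Lambda\in\mathcal C(x)$.

By (5.1), such a pair depends only on $I$, $J$ and the $\Lambda$-cell of $Z_x$. For each $\Lambda$, at most $\kappa r$ cells contain more than $w$ maps. For $\Lambda=\langle\sigma_j\rangle$, at most $L(r+1)$ cells are occupied. So we have added $O(r)$ pairs.

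If $\mathcal C(x)$ builds $[\ell]$, then $R$ now builds $x$. Suppose, for a contradiction, that $\mathcal C(x)$ is deficient for more than half of $\mathcal V'$. Let $C_2$ be the number of families of subspaces of $M$. Then some deficient family $\mathcal C$ equals $\mathcal C(x)$ on a set $\mathcal V''$ with

$$|\mathcal V''|\ge|\mathcal V'|/(2C_2).$$

For $\Lambda\notin\mathcal C$, every $\Lambda$-cell contains at most $w$ of the maps $Z_x$ with $x\in\mathcal V''$. Let $\Gamma,S,\chi$ be given by Theorem 3.6 for $\mathcal C$.

*A random valid inequality.* Choose $\Theta\in\operatorname{Hom}(V,\Gamma)$ and $\alpha\in\operatorname{Hom}(M,\Gamma)$ independently and uniformly. For a column $a\in A_i$, take any $j$ with $\iota(j)=i$ and put

$$\gamma(a)=\Theta\big(\psi(a)-\psi(u_j(x^0))\big)+\alpha\sigma_j.$$

Give $a$ the cost $q_i$ if $\gamma(a)\in S_j$, and the cost $q_i+1$ otherwise. This does not depend on the choice of $j$. Give all remaining columns the cost $q\mu+1$. This defines $c>0$.

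We claim that $z(c)\ge q\mu+1$. By property 2, it is enough to consider a solution that uses only $\bigcup_iA_i$ and has $y=\mu$. List its columns as $u'_1,\dots,u'_\ell$ with $u_j'\in A_{\iota(j)}$. Property 3 gives $\sum_j\gamma(u_j')=0$. Since $S$ is admissible, some $\gamma(u_j')$ lies outside $S_j$. This proves the claim.

Let $Q$ be the given $\delta$-formulation. The affine function $g(x)=cx-(1-\delta)(q\mu+1)$ is nonnegative on $Q$. With $\delta'=\delta(q\mu+1)$, it satisfies

$$g(x)=f_S(\Theta Z_x+\alpha)+\delta'\qquad\text{for }x\in\mathcal V''.$$

Only finitely many test functions can occur for the given $p$ and $L$, and $q\mu\le L^*$. So $\delta$ can be chosen in advance to make $\delta'\le1$ and $\delta'|\mathbb E\chi|\le1/2$. Each $\Theta Z_x+\alpha$ is uniformly distributed, and therefore

$$\mathbb E\sum_{x\in\mathcal V''}\chi(\Theta Z_x+\alpha)\,g(x)\le-|\mathcal V''|/2. \tag{5.2}$$

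*The contradiction.* By Lemma 2.4, $g=\sum_{i=0}^r\nu_i\phi_i$ on $\mathcal V''$, where the coefficients $\nu_i\ge0$ depend on $(\Theta,\alpha)$ and the functions $\phi_i$ do not. Discard the $\phi_i$ that vanish on $\mathcal V''$, and scale the others to have maximum $1$ there. Since $g\le\ell$ on $\mathcal V''$, we have $\nu_i\le\ell$.

Write $\phi_i=\int_0^1\mathbf 1_{\phi_i>t}\,dt$, and apply Theorem 4.2 to each set $\{Z_x:x\in\mathcal V'',\ \phi_i(x)>t\}$. It follows that the left side of (5.2) is at least $-(r+1)\ell C_1w$. Thus

$$\frac{|\mathcal V'|}{4C_2}\le(r+1)\,\ell\, C_1\frac{|\mathcal V'|}{\kappa r},$$

and so $\kappa\le8\ell C_1C_2$. The right side is bounded in terms of $p$ and $L$. A larger constant $\kappa$ gives the contradiction. □

**Corollary 5.3.** *Fix $L$ and $\varepsilon>0$, and let $\delta$ be as in Theorem 5.2. Suppose that every solution of* (IP) *has cardinality at most $L$, and that* (IP) *has a $\delta$-formulation of size $r$. Then:*

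1. *There is an exact set $R$ with $|R|=O(r^{1+\varepsilon})$.*
2. *$\operatorname{xc}(P)=O(r^{1+\varepsilon})$.*
3. *After preprocessing $A$ and $b$, the value $z(c)$ and an optimal solution of* (SD$_R$) *can be computed for any given $c$ with $O(r^{1+\varepsilon})$ additions and comparisons.*

*For bounded entries and the corresponding $\delta$, all three bounds are $O(r\log r)$.*

*Proof.* Part 1 follows from Theorems 2.2 and 5.2. Part 2 then follows from Lemmas 2.3 and 2.4.

For part 3, keep only the pairs that are used to build vertices. They satisfy $\lambda u>0$ and $\lambda v>0$. Sort them by increasing $\lambda(u+v)$. Start with $F(a_j)=c_j$ and $F=+\infty$ elsewhere, and for each pair in turn replace $F(u+v)$ by

$$\min\{F(u+v),\ F(u)+F(v)\}.$$

The values $F(u)$ and $F(v)$ are final when they are used. So the resulting $F$ is finite at all relevant points and is feasible. Since $F(b)$ is the cost of a solution, $F$ is optimal. □

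Taking $Q=P$, the smallest exact subadditive dual has $O(\operatorname{xc}(P)^{1+\varepsilon})$ pairs. Part 2 says that, in this class, allowing a sufficiently small relative error hardly reduces the size of a formulation.

**Example 5.4.** Suppose that $P$ has $t$ vertices of cardinality three, with no bound on the cardinality of the other solutions. To build such a vertex, $R$ must contain a pair of its columns, and this pair determines the third column. Theorem 5.2 gives

$$\operatorname{xc}(P)\ge(t/C)^{1/(1+\varepsilon)},$$

where $C$ depends only on $\varepsilon$. Thus, when all solutions have cardinality three, listing the vertices is a nearly optimal formulation for every $A$ and $b$.

**Example 5.5.** The dependence on $L$ cannot be polynomial, by the counting argument of Jerrum and Snir [8]. Consider the $L\times L$ assignment problem with $L\ge3$. It has a formulation of size $L^2$.

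Building a perfect matching passes through a partial matching $x'$ with $k$ edges, where $L/3\le k\le2L/3$. The vector $Ax'$ records the matched rows and columns, so it serves at most $k!(L-k)!$ perfect matchings. Since $\binom Lk\ge2^{L/3}$, every exact $R$ has $2|R|\ge2^{L/3}$.

**Remark 5.6.** Changes of the right hand side can be treated in the same way. Let $\mathcal B$ be a nonempty finite set of feasible right hand sides, all of whose solutions have cardinality at most $L$. Consider the program with columns $(a_j,0)$ of cost $c_j$, columns $(-b',1)$ of cost $-t_{b'}$ for $b'\in\mathcal B$, and right hand side $(0,1)$. Its optimal value is nonnegative exactly when each $t_{b'}$ is a lower bound for the right hand side $b'$. Corollary 5.3 applies to this program with $L+1$ in place of $L$.

### 5.1. Obtaining $R$

A nearly optimal set $R$ can be found by counting, without knowing any formulation.

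**Theorem 5.7.** *Fix $L$. There is a polynomial time algorithm that, given an instance whose solutions all have cardinality at most $L$, finds an exact set $R$ within a factor $O(\log\operatorname{xc}(P))$ of the smallest one. In particular, $|R|=O(\operatorname{xc}(P)^{1+\varepsilon})$ for every fixed $\varepsilon>0$.*

*Proof.* List the at most $(n+1)^L$ solutions and find the vertices by linear programming. Say that $(u,v)$ *occurs* in $x$ if $u=Ax'$ and $v=Ax''$ for nonzero $x',x''\in\mathbb Z^n_+$ with $x'+x''\le x$. At most $3^L$ pairs occur in a vertex, and only these can be used to build it.

Let $\mathcal V\neq\emptyset$ be the set of vertices not yet built. For $t=1,2,4,\dots$, let $R_t$ be the set of pairs that occur in at least $|\mathcal V|/(2t)$ members of $\mathcal V$. Then $|R_t|\le2\cdot3^Lt$. Add to $R$ the first $R_t$ that builds at least half of $\mathcal V$, and repeat.

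Let $R^*$ be a smallest exact set, and suppose that $t\ge|R^*|$. The pairs of $R^*\setminus R_t$ together occur in at most half of $\mathcal V$, and $R_t$ builds all the other vertices of $\mathcal V$. So each round stops with $t\le2|R^*|$. There are at most $1+\log_2|X|$ rounds, which is $O(\log\operatorname{xc}(P))$ by Lemma 2.4. The last statement follows from Corollary 5.3. □

For bounded entries, this algorithm attains $O(r\log r)$ with no further logarithm. In that case each round in the proof of Theorem 5.2 builds a constant fraction of any given $\mathcal V$, so $O(r)$ pairs build three quarters of it. Once $t$ is twice the number of these pairs, those outside $R_t$ occur in at most a quarter of $\mathcal V$. Each round of the algorithm therefore stops with $t=O(r)$.

## 6. Summary and Conclusion

For pure integer programs in equality form with solutions of bounded cardinality, a subset of the subadditivity constraints is nearly as small as the best linear formulation of the same instance. This remains true when the competing formulation is allowed a sufficiently small relative error. For fixed cardinality, such a subset can be found in polynomial time. It yields the optimal value and a certificate for any new cost vector in one pass.

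Our proof gives no useful numerical values for $C$ and $\delta$. It does not treat continuous variables, upper bounds that are not implied by the equations, or semidefinite formulations. We leave open whether the factor $r^\varepsilon$ can be replaced by a logarithm for arbitrary entries, and whether $C$ can be taken singly exponential in $L$, which would match Example 5.5.

## Appendix A

We first show that a vertex of small cardinality is isolated, on its own support, by bounded costs.

**Lemma A.1.** *For every $L$ there is $L^*$ with the following property. Suppose that a vertex of $P$ uses the columns $u_1,\dots,u_k$ with positive multiplicities $\mu_1,\dots,\mu_k$, where $\sum_i\mu_i\le L$. Then there is a positive $q\in\mathbb Z^k$ with $q\mu\le L^*$ such that*

$$\sum_iy_iu_i\ne b\qquad\text{for all }y\in\mathbb Z^k_+\text{ with }y\ne\mu\text{ and }qy\le q\mu. \tag{A.1}$$

*Proof.* A vertex is the unique optimum for some integer cost vector. We may take $\lambda$ integral and make this vector positive by adding a multiple of $\lambda A$. So some positive $q$ satisfies (A.1).

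Let $\mathcal L\subseteq\mathbb Z^k$ be the lattice of integer relations among the $u_i$. For given $q$ and $\mu$, condition (A.1) says that $\mathcal L$ avoids a certain finite set of vectors $y-\mu$.

Suppose there is no uniform bound. Then there are instances with the same $k$ and $\mu$, and with lattices $\mathcal L_1,\mathcal L_2,\dots$, for which the least possible $q\mu$ tends to infinity. Pass to a subsequence along which the membership of each point of $\mathbb Z^k$ is eventually constant. The limit $\mathcal L_\infty$ is a subgroup, hence finitely generated, so it is contained in some $\mathcal L_t$.

A vector $q$ that works for this $\mathcal L_t$ also works for $\mathcal L_\infty$. The condition involves only finitely many points, so the same $q$ works for all sufficiently late members of the subsequence. This is a contradiction. □

*Proof of Lemma 5.1.* For each vertex in $\mathcal V$, order its columns as $u_1,\dots,u_k$ and choose $q$ by Lemma A.1. The number of possible triples $(k,\mu,q)$ is bounded in terms of $L$. Keep the vertices with the most frequent triple.

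For each remaining vertex, consider the vectors $u_i-u_{i'}$ with $i\ne i'$ and the vectors $\sum_iy_iu_i-b$ from (A.1). They are nonzero, and their number is bounded in terms of $L$. A uniformly random homomorphism $\theta_0:\mathbb Z^m\to\mathbb R/\mathbb Z$ sends each of them to a uniform point. Hence, for a small $\eta>0$ depending only on $L$, we can fix $\theta_0$ so that, for at least half of the vertices, all these images are at distance more than $L^*\eta$ from zero. Keep these vertices. Divide the circle into $\lceil1/\eta\rceil$ arcs of length at most $\eta$, and color each of the $N$ columns $a$ by the arc containing $\theta_0(a)$.

Next we define $\psi$. If the entries are bounded by $\Delta$, let $\psi$ be reduction modulo a fixed prime $p>2L\Delta$. Property 3 is then immediate.

In general, let $p$ be a large prime, and let $D$ be the least integer with $(p/2)^D>(N+1)^{2L}$. Choose homomorphisms $\theta_1,\dots,\theta_D:\mathbb Z^m\to\mathbb R/p\mathbb Z$ independently and uniformly. A nonzero vector has all $D$ images in $(-1,1)$ with probability $(2/p)^D$. So we can fix these homomorphisms such that this happens for no nonzero difference of two sums, each of at most $L$ of the $N$ columns.

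Let $\psi(a)\in\mathbb F_p^D$ consist of the integer parts of $\theta_1(a),\dots,\theta_D(a)$. Refine the color of $a$ by recording, for each $s\in[D]$, which of the $L$ intervals $[i/L,(i+1)/L)$ contains the fractional part of $\theta_s(a)$. If $t\le L$ and $u_j,u_j'$ have the same color for each $j\in[t]$, then

$$\theta_s\Big(\sum_j(u_j-u_j')\Big)=\sum_j\big(\psi_s(u_j)-\psi_s(u_j')\big)+e_s\pmod p,\qquad |e_s|<1.$$

If $\sum_j(u_j-u_j')=0$, then each $e_s$ is an integer and hence zero, so the sum on the right vanishes modulo $p$. The converse follows from the choice of the $\theta_s$. This proves property 3 for color classes.

The refinement multiplies the number of possible color sequences of a vertex by at most

$$L^{DL}\le L^L(N+1)^{2L^2\log L/\log(p/2)}.$$

This is $O(N^\varepsilon)$ when $p$ is large enough in terms of $L$ and $\varepsilon$.

In both cases, let $\mathcal V'$ consist of the remaining vertices with the most frequent color sequence. Let $A_i$ be the set of those of the $N$ columns that have its $i$th color. Then $\mathcal V'$ has the required size. The sets $A_i$ are disjoint, because the columns of a kept vertex lie in different arcs. Thus property 1 holds.

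For property 2, let $x\in X$ use only $\bigcup_iA_i$, and suppose that $y\ne\mu$ and $qy\le q\mu$. Then $\sum_iy_i\le L^*$. Let $u_1,\dots,u_k$ be the columns of a vertex in $\mathcal V'$. Replacing a column of $x$ in $A_i$ by $u_i$ moves its image under $\theta_0$ by at most $\eta$. So $\theta_0(\sum_iy_iu_i-b)$ is within $L^*\eta$ of zero, which contradicts the choice of the kept vertices. □
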